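# HAJ: Nearly Root-n Standard Errors from a Single Fit in High-Dimensional Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The sandwich formula, the jackknife and the bootstrap are popular because they give standard errors without a model for the data. They lose this guarantee when the number of features $d$ is proportional to the sample size $n$, and the known repairs require a linear model or a nearly Gaussian design. We show that neither requirement is necessary. We propose the Hadamard-adjusted jackknife (HAJ), a closed-form estimator of the sampling variance of any linear contrast of a smooth convex empirical risk minimizer with a quadratic penalty. HAJ uses a single fit. Its error is $n^{-1/2+\varepsilon}$ for every $\varepsilon>0$, and the exponent $1/2$ is minimax optimal. The guarantee needs only moment and curvature conditions. It allows dependent features, arbitrary misspecification and, with a ridge penalty, any fixed ratio $d/n$. The main step is an identity for the amount by which the jackknife overstates the covariance of two optimal values.

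## 1 Introduction

Logistic regression, ridge regression and robust regression all fit a linear predictor to i.i.d. observations $(X_i,Y_i)$, with $X_i\in\mathbb R^d$, by solving
$$
\hat\beta=\arg\min_\beta\ \frac1n\sum_{i=1}^n\ell(Y_i,X_i^\top\beta)+\frac12\beta^\top\Lambda\beta .\tag{1}
$$
Users want to know how much a coefficient or prediction $u^\top\hat\beta$ would change on a new training set. That is, they want
$$
V:=n\operatorname{Var}(u^\top\hat\beta),\qquad \|u\|=1 .
$$
For fixed $d$, the sandwich formula estimates $V$ at rate $n^{-1/2}$, whether or not the loss corresponds to a correct model.

The situation changes when $d/n$ does not vanish. El Karoui and Purdom (2018) showed that the bootstrap and jackknife then fail even for least squares. Their corrections depend on the data-generating model, and they suggested that a universal method may be hard to obtain. Clarté et al. (2024) found that the failure persists under regularization. Holding out data does not solve the problem, because $V$ compares two independent samples of size $n$ and only one is available.

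This paper recovers the classical guarantee, up to a factor $n^{\varepsilon}$, in the proportional regime. We write $V$ as a derivative of the covariance between the optimal values of two tilted problems. For optimal values, the bias of the jackknife turns out to be a single term, which can be estimated by solving one linear system. Differentiating the result gives HAJ.

## 2 Preliminaries

We first state our assumptions, and then review what is known about variance estimation in high dimensions.

### 2.1 Setting

Derivatives of $\ell(y,t)$ are taken in $t$. Fix constants $K>1$ and $(K_p)_{p\ge2}$. We assume the following for every integer $p\ge2$ and all $n\ge K_p$.

- **(A1)** $d\le Kn$. The variables $\ell(Y,0)$, $\ell'(Y,0)$ and $v^\top X$, for every unit vector $v$, have $L^p$ norm at most $K_p$.
- **(A2)** The loss is smooth in $t$, with $\ell''\ge\mu$ for some $\mu\ge0$, and $|\ell^{(p)}|\le K_p$. Also $0\preceq\Lambda\preceq KI$.
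- **(A3)** The operator norm of $\big(\Lambda+\frac\mu n\sum_{i\le(1-1/K)n}X_iX_i^\top\big)^{-1}$ has $L^p$ norm at most $K_p$.

The logistic, squared and pseudo-Huber losses satisfy (A2). Condition (A3) is automatic when $\Lambda\succeq I/K$. It also allows $\Lambda=0$ for a strongly convex loss and a well-conditioned design.

The coordinates of $X$ may be dependent, $\|X\|$ need not concentrate, and no model links $Y$ to $X$. All bounds below are uniform over problems satisfying (A1)–(A3) and over deterministic unit vectors $u$.

### 2.2 Variance Estimation in High Dimensions

The jackknife overstates variances on average (Efron and Stein, 1981). For general smooth estimating equations, Lin et al. (2024) prove that it is consistent when $d^{3/2}/n\to0$, up to lower-order factors. Results for $d\asymp n$ fall into three groups.

The first concerns least squares with a linear, or approximately linear, conditional mean. There, noise variances can be recovered by inverting the entrywise square of the residual projection (Hartley et al., 1969; Cattaneo et al., 2018; Dobriban and Su, 2018), or by leaving observations out (Kline et al., 2020). Our linear system extends this Hadamard construction.

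The second concerns Gaussian features and a single-index response. There, a few scalars determine the variance (Sur and Candès, 2019), and they can be estimated from the fit (Yadlowsky et al., 2021; Bellec, 2022).

The third describes the law of $\hat\beta$ for non-Gaussian designs in terms of the unknown population. Yaakoubi et al. (2026) give a partly heuristic characterization of its mean and covariance. Louart (2026) proves that $u^\top\hat\beta$ is asymptotically normal under a Poincaré inequality, at Wasserstein rate $(\log n)^7n^{-1/4}$.

We are not aware of an earlier estimator of $V$ with a polynomial rate under assumptions like (A1)–(A3).

## 3 A Single-Fit Method for Model-Free Standard Errors

We first express $V$ through optimal values and find the bias of the jackknife for them. We then estimate that bias.

### 3.1 Reparameterization by Optimal Values

Put $x_i=X_i/\sqrt n$, $y_i=Y_i$ and $z_i=(x_i,y_i)$, and let $\mathbf X$ have rows $x_i^\top$. For a *tilt* $\theta\in\mathbb R^d$, let $w$ and $F$ be the minimizer and minimum of
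$$
L(w)=\sum_i\ell(y_i,x_i^\top w)+\tfrac12w^\top\Lambda w-\sqrt n\,\theta^\top w .
$$
At $\theta=0$ we have $w=\sqrt n\hat\beta$. A tilde marks the corresponding quantity at a second tilt $\tilde\theta$. Since $\nabla_\theta F=-\sqrt n\,w$,
$$
V=\partial_s\partial_{\tilde s}\,\Omega(su,\tilde su)\big|_{s=\tilde s=0},\qquad \Omega(\theta,\tilde\theta):=\tfrac1n\operatorname{Cov}(F,\tilde F).\tag{2}
$$

From a fit we compute
$$
t_j=x_j^\top w,\qquad \psi_j=-\ell'(y_j,t_j),\qquad h_j=\ell''(y_j,t_j),
$$
$$
G=\Big(\Lambda+\sum_jh_jx_jx_j^\top\Big)^{-1},\qquad Q=\mathbf XG\mathbf X^\top,\qquad \nu_j=1-h_jQ_{jj},
$$
$$
q_j=Q_{jj}/\nu_j,\qquad a_j=h_j\nu_j,\qquad m_j=\ell(y_j,t_j)+\tfrac12q_j\psi_j^2 .
$$
Here $t_j-q_j\psi_j$ is the Sherman–Morrison approximation to the leave-one-out prediction (Rad and Maleki, 2020; Yadlowsky et al., 2021). Likewise, $m_j$ approximates the change in $F$ caused by observation $j$. The jackknife estimate of $\Omega$ therefore targets $\operatorname{Cov}(m_1,\tilde m_1)$. Our first result identifies its bias. Proofs are in Appendix A.

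**Theorem 1.** *Let $\|\theta\|,\|\tilde\theta\|\le1$ and let $C=\operatorname{Cov}(w,\tilde w)$. For every $\varepsilon>0$,*
$$
\Omega(\theta,\tilde\theta)=\operatorname{Cov}(m_1,\tilde m_1)-\tfrac12\,\mathbb E\big[\psi_1\tilde\psi_1\,x_1^\top Cx_1\big]+O(n^{-1/2+\varepsilon}).
$$

This may look circular, since $V=u^\top Cu$ at zero tilt. However, the formula involves $C$ only along typical feature vectors, where it is much easier to estimate than along an arbitrary direction.

### 3.2 The HAJ Estimator

Products and quotients of vectors are entrywise, and $\circ$ is the entrywise product of matrices. Let $P_{jk}=Q_{jk}/(\nu_j\nu_k)$ for $j\ne k$, and $P_{jj}=0$. Define
$$
R=P\circ\tilde P,\qquad A=\operatorname{diag}(a\tilde a),\qquad \pi=\psi\tilde\psi,\qquad b=(I+AR)^{-1}\pi,\qquad c=Rb .\tag{3}
$$
We will show that $c_j$ estimates $x_j^\top Cx_j$. The equation $b_j=\pi_j-a_j\tilde a_jc_j$ removes from $\pi_j$ the noise passed on by the other observations, which would otherwise be counted again.

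Write $\operatorname{cov}_n$ and $\operatorname{var}_n$ for the empirical covariance and variance over $j$. The **Hadamard-adjusted jackknife** is
$$
\hat\Omega=\operatorname{cov}_n(m,\tilde m)-\frac{\pi^\top c}{2n},\qquad \hat V=\partial_s\partial_{\tilde s}\,\hat\Omega(su,\tilde su)\big|_{s=\tilde s=0}.
$$

No tilted problem has to be solved. A dot denotes $\partial_s$ at zero. Then
$$
\dot t=\sqrt n\,\mathbf XGu,\qquad \dot h_j=\ell'''(y_j,t_j)\dot t_j,\qquad \dot Q=-Q\operatorname{diag}(\dot h)Q,
$$
and the chain rule gives $\dot\psi,\dot a,\dot m$ and $\dot P$. Evaluate (3) at zero tilt and set
$$
g_1=\psi\dot\psi-a\dot ac,\qquad g_2=(P\circ\dot P)b,\qquad b'=(I+AR)^{-1}(g_1-Ag_2).
$$
Differentiating (3) gives
$$
\hat V=\operatorname{var}_n(\dot m)-\frac1n\Big[(\dot\psi^2)^\top c-\tfrac12\|\dot ac\|^2+\tfrac12b^\top(\dot P\circ\dot P)b+g_1^\top(Rb'+g_2)+g_2^\top b'\Big].
$$
This takes $O(n^3)$ operations after solving (1), and has no tuning parameter.

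**Theorem 2.** *For every $\varepsilon,D>0$ and all sufficiently large $n$, with probability at least $1-n^{-D}$, the system (3) at zero tilt is invertible and*
$$
|\hat V-V|\le n^{-1/2+\varepsilon}.
$$

The exponent cannot be improved.

**Proposition 3.** *For the squared loss, $\Lambda=I$ and any $d\le Kn$, there are two distributions satisfying (A1)–(A3) such that any estimator of $V$ errs by at least $c_Kn^{-1/2}$ with probability at least $1/4$ under one of them. Here $c_K>0$ depends only on $K$.*

To form intervals we also need a normal approximation.

**Proposition 4.** *Suppose $V\ge1/K$. The Wasserstein distance between the law of $\sqrt{n/V}\,u^\top(\hat\beta-\mathbb E\hat\beta)$ and $N(0,1)$ is $O(n^{-1/2+\varepsilon})$. Hence $\sqrt{n/\hat V}\,u^\top(\hat\beta-\mathbb E\hat\beta)$ converges to $N(0,1)$.*

**Remark.** For i.i.d. data and losses satisfying (A2), Proposition 4 improves the rate of Louart (2026) and replaces the Poincaré inequality by marginal moments.

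## 4 Applications

### 4.1 Regularized Classification

Consider logistic regression with $\Lambda=\lambda I$, for fixed $\lambda>0$ and any bounded $d/n$. Only the moment condition on $X$ needs checking. By a union bound, Theorem 2 gives the sampling variances of all coefficients, and of the logits at polynomially many normalized test points, simultaneously. This includes the overparameterized regime in which Clarté et al. (2024) found standard resampling to be inconsistent.

### 4.2 Unpenalized Regression

Let $Y=X^\top\beta_*+\xi$, where $\xi$ is symmetric given $X$ and may be heteroskedastic. Take $\Lambda=0$ and $\ell(y,t)=\rho(y-t)$ with $\rho$ even, and assume (A1)–(A3). Changing the signs of all errors negates $\hat\beta-\beta_*$, so $\mathbb E\hat\beta=\beta_*$. Proposition 4 then gives asymptotically exact intervals for every nondegenerate contrast $u^\top\beta_*$. This meets the requirement set by El Karoui and Purdom (2018), for smooth strongly convex $\rho$ and without knowledge of the design.

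## 5 Discussion

**Why one correction suffices.** A covariance can be written as an integral, over the overlap of two samples, of a covariance of influences (Chatterjee, 2008, 2014). The jackknife evaluates the integrand at full overlap. In our setting, integration by parts leaves the differential of a quadratic form. Partial overlaps, which one sample cannot reproduce, therefore drop out, leaving the factor $1/2$ in Theorem 1.

**Limitations.** The intervals concern $\mathbb E\hat\beta$, which differs from the population minimizer when the estimator is biased. The assumptions exclude nonsmooth penalties and unpenalized logistic regression. We have not removed the factor $n^\varepsilon$ or studied finite-sample performance.

## A Proofs

Put $\delta=n^{-1/2}$. In the appendices, $U\prec r$ and $U=O(r)$ both mean that, for every $p$ and $\varepsilon>0$, the Euclidean or operator norm of $U$ has $L^p$ norm at most $n^\varepsilon r$ for large $n$. These bounds are uniform in indices, tilts and deterministic unit vectors. We write $O_F$ when the Frobenius norm is used.

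Such bounds are preserved by products, conditional expectations and maxima over polynomially many indices. An event is *overwhelming* if it fails with probability at most $n^{-D}$ for every $D$ and large $n$. Polynomially bounded errors off such an event can be ignored.

By (A1), $x_j\prec1$. Truncation and the matrix Chernoff inequality give $\mathbf X\prec1$. If $v\prec r$ and $N=O_F(r)$ are independent of $z_j$, then $x_j^\top v\prec\delta r$ and $Nx_j\prec\delta r$. Applying Cauchy–Schwarz to each column shows that, for any random vector $\xi$,
$$
\xi\prec\delta\quad\Longrightarrow\quad n\mathbb E[x_j\xi^\top]=O_F(1).\tag{4}
$$

We work with a pool of $O(n)$ observations, whose features now form the rows of $\mathbf X$, and a bounded number of fits. Each fit has a tilt of norm at most 2 and uses a subset $S$ whose size is within a constant of $n$. For $k\notin S$ we keep $t_k=x_k^\top w$ and set $\psi_k=h_k=m_k=0$.

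A superscript $\circ$ marks a quantity recomputed after deleting observation $j$, so it is independent of $z_j$. Vectors indexed by the pool are compared on the remaining indices. Burkholder's inequality gives, for a scalar statistic $U$,
$$
U-U^\circ\prec\delta r\ \text{ for all }j\quad\Longrightarrow\quad U-\mathbb EU\prec r.\tag{5}
$$
We also use $G_j=(G^{-1}-h_jx_jx_j^\top)^{-1}$, which removes one summand without refitting. By Sherman–Morrison,
$$
Gx_j=\nu_jG_jx_j,\quad G=G_j-a_jG_jx_jx_j^\top G_j,\quad q_j=x_j^\top G_jx_j,\quad \nu_j^{-1}=1+h_jq_j.\tag{6}
$$

### A.1 Proof of Theorem 1

We use four lemmas, proved in Appendix B. The first is a leave-one-out expansion in the style of El Karoui (2018).

**Lemma 5.** *For $j\in S$, we have $G,G_j,\nu_j^{-1},\psi_j,t_j\prec1$ and $G_j-G^\circ\prec\delta$. Moreover,*
$$
w-w^\circ=\psi_jG^\circ x_j+O(\delta),\qquad t_j-q_j\psi_j=x_j^\top w^\circ+O(\delta),\qquad F-F^\circ=m_j+O(\delta).
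$$

In particular, $v^\top(w-w^\circ)\prec\delta$ for unit $v$. By (5), $v^\top(w-\mathbb Ew)\prec1$.

Call a vector $\phi$ indexed by the pool *regular* if $\|\phi\|_\infty\prec1$ and, for each $j$,
$$
\phi-\phi^\circ=\sum_i\eta_iN_ix_j+O(\delta).\tag{7}
$$
The sum must have boundedly many terms, with scalars $\eta_i\prec1$ and matrices $N_i\prec1$. The $N_i$ must be independent of $z_j$. A *word* is a product of boundedly many factors, each of which is the matrix $G$ of some fit or a matrix $B_\phi=\mathbf X^\top\operatorname{diag}(\phi)\mathbf X$ with $\phi$ regular.

**Lemma 6.** *Let $W$ be a word and let $v,v'$ be deterministic unit vectors.*

*(a) The following are regular: $t$; the vectors $(\ell^{(i)}(y_k,t_k))_k$ for $i\ge0$; indicators of fixed sets; and vectors $(f(z_k))_k$ with $f(z_k)\prec1$. Regularity is preserved by sums, by products, and by reciprocals whose entries are $\prec1$.*

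*(b) The vector $\sqrt n\,\mathbf XWv$ and the diagonal of $\mathbf XW\mathbf X^\top$ are regular.*

*(c) Both $v^\top(W-\mathbb EW)v'$ and $v^\top(W^\circ-\mathbb EW)v'$ are $\prec\delta$. If $\phi$ is regular, then $n^{-1}\sum_k(\phi_k-\mathbb E\phi_k)\prec\delta$.*

Thus $\psi,h,\nu,q,a$ and $m$ are regular. The next lemma lets us differentiate approximations.

**Lemma 7.** *(a) Let $f$ be a random smooth function on $[-1,1]$ or $[-1,1]^2$. Suppose that, uniformly in the argument, $f\prec\delta$ and every partial derivative of $f$ is $\prec n$. Then every partial derivative is $\prec\delta$.*

*(b) Consider tilts $\theta+sv$ with $\|\theta\|,\|v\|,|s|\le1$. All $s$-derivatives of $t,\psi,\nu,a,m$ are regular, those of $G$ are $\prec1$, and those of $F$ are $\prec n$. For $j\in S$, we have $v^\top(w-w^\circ)=-\delta\,\partial_sm_j+O(\delta^2)$.*

We now vary the overlap of two samples. The first fit uses $S=\{1,\dots,n\}$. The second uses
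$$
S_k=\{1,\dots,k\}\cup\{n+k+1,\dots,2n\},\qquad 0\le k\le n.
$$
Let $z=(x,y)$ be a further independent observation, and let $\mathbb E^z$ denote expectation given $z$.

Let $U$ be either $\delta F$ or $v^\top w$, where $v\prec1$ may depend on $z$. Define $\tilde U_k$ in the same way from the fit on $S_k$, possibly with a different vector. By Lemmas 5 and 7, $U-U^\circ=\delta\iota_j+O(\delta^2)$, where $\iota$ is regular given $z$, up to the factor $\|v\|$. Define $\tilde\iota$ likewise, and put
$$
\gamma_k=\delta^2\big(\mathbb E^z[\iota_1\tilde\iota_1]-\mathbb E^z\iota_1\,\mathbb E^z\tilde\iota_1\big),\qquad \epsilon_k=\frac{\delta}{k+1}+\frac{\delta}{n-k},
$$
where $\tilde\iota$ is computed on $S_{k+1}$. Note that $\sum_k\epsilon_k\prec\delta$.

**Lemma 8.** *Let $f,\tilde f$, which may depend on $z$, have uniformly bounded second derivatives and satisfy $f'(U),\tilde f'(\tilde U_k)\prec1$. For $0\le k<n$,*
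$$
\mathbb E^z\big[f(U)\{\tilde f(\tilde U_{k+1})-\tilde f(\tilde U_k)\}\big]=\gamma_k\,\mathbb E^z\big[f'(U)\tilde f'(\tilde U_k)\big]+O(\epsilon_k),
$$
*and the left side is $\prec\delta^2$.*

Taking both functions to be the identity gives
$$
\gamma_k=\operatorname{Cov}^z(U,\tilde U_{k+1})-\operatorname{Cov}^z(U,\tilde U_k)+O(\epsilon_k).\tag{8}
$$
Now take only $\tilde f$ to be the identity, and sum over overlaps. Since $S$ and $S_0$ are disjoint, we obtain the Stein identity
$$
\operatorname{Cov}^z(f(U),\tilde U_k)=\mathbb E^z[f'(U)]\operatorname{Cov}^z(U,\tilde U_k)+O(\delta).\tag{9}
$$

The rest of the proof has three steps. We decouple one observation from the others, derive an equation for the covariance at each overlap, and sum over overlaps.

**Step 1: decoupling.** Let $W$ be a word, and let $W_j$ be any matrix with $W_j-W^\circ\prec\delta$. Lemma 6(c), applied given $z_j$, yields
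$$
x_j^\top(W_j-\mathbb EW)v\prec\delta\quad\text{for every unit vector }v=v(z_j).\tag{10}
$$
For a scalar $\eta\prec1$, it follows that $\mathbb E[\eta(W_j-\mathbb EW)^\top x_j\mid z_j]\prec\delta$. By (4),
$$
n\mathbb E[\eta\,x_jx_j^\top W_j]=n\mathbb E[\eta\,x_jx_j^\top]\,\mathbb EW+O_F(1).\tag{11}
$$

Put $H=\Lambda+n\mathbb E[a_1x_1x_1^\top]$, so that $H\prec1$. We have $\Lambda+\sum_ja_jx_jx_j^\top\succeq(\min_j\nu_j)G^{-1}$, so Jensen's inequality gives $H^{-1}\prec1$. By (6), $\Lambda G+\sum_ja_jx_jx_j^\top G_j=I$. Hence (11) gives
$$
H\,\mathbb EG=I+O_F(1),\tag{12}
$$
and similarly for the second fit.

For $\tau\in\mathbb R$ and $q\ge0$, let $r$ be the unique solution of $r=-\ell'(y,\tau+qr)$. It satisfies $|r|\le|\ell'(y,\tau)|$. Evaluating the loss at $\tau+qr$, set
$$
e=\ell+qr^2/2,\qquad \alpha=\ell''/(1+q\ell'').
$$
Then $\partial_\tau e=-r$, $\partial_\tau r=-\alpha$ and $|\partial_\tau\alpha|\le K_3$. The $q$-derivatives of $e,r,\alpha$ are $-r^2/2$, $-\alpha r$ and $r\partial_\tau\alpha-\alpha^2$. At $(y,\tau,q)=(y_j,t_j-q_j\psi_j,q_j)$, the three functions equal $m_j,\psi_j,a_j$.

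From now on fix $q=x^\top(\mathbb EG)x$ and regard them as functions of $(z,\tau)$. Let a star denote the fits after $z_j$ is replaced, wherever it occurs, by one independent copy. Lemma 5 and (10) give
$$
(m_j,\psi_j,a_j)=(e,r,\alpha)(z_j,x_j^\top w^*)+O(\delta).\tag{13}
$$
The pair $(w^*,\tilde w^*)$ has the law of $(w,\tilde w)$ and is independent of $z_j$.

**Step 2: the covariance at overlap $k$.** With $\tilde w$ fitted on $S_k$, define $C_k=\operatorname{Cov}(w,\tilde w)$ and
$$
M_k=n\mathbb E\big[r(z,x^\top w)\,\tilde r(z,x^\top\tilde w)\,xx^\top\big],\qquad \Phi_k=\mathbb E\big[e(z,x^\top w)\,\tilde e(z,x^\top\tilde w)\big].
$$
Both $C_k$ and $M_k$ are $\prec1$. The optimality condition $\Lambda w=\sum_j\psi_jx_j+\sqrt n\,\theta$ gives
$$
\Lambda C_k=\sum_{j\in S}\mathbb E\big[\psi_jx_j(\tilde w-\mathbb E\tilde w)^\top\big].
$$
By Lemma 5,
$$
\tilde w-\mathbb E\tilde w=(\tilde w^\circ-\mathbb E\tilde w^\circ)+\mathbf 1_{j\le k}\,\tilde\psi_j\tilde G^\circ x_j+O(\delta).
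$$
The remainder contributes $O_F(1)$ by (4). The middle term contributes $(k/n)M_k\mathbb E\tilde G+O_F(1)$ by (11), (13) and (4).

For the first term, condition on $z_j$ and take any unit vector $v=v(z_j)$. By (13) and then (9),
$$
\operatorname{Cov}^{z_j}(\psi_j,v^\top\tilde w^\circ)=\operatorname{Cov}^{z_j}\big(r(z_j,x_j^\top w^*),v^\top\tilde w^*\big)+O(\delta)=-\mathbb E[a_j\mid z_j]\,x_j^\top C_kv+O(\delta).
$$
By (4), this term contributes $-(H-\Lambda)C_k+O_F(1)$. Combining the three terms, and then using (12), we get
$$
HC_k=\tfrac knM_k\,\mathbb E\tilde G+O_F(1),\qquad HC_k\tilde H=\tfrac knM_k+O_F(1).\tag{14}
$$

**Step 3: summation over overlaps.** Apply (8) to $\delta F$ and $\delta\tilde F$, for which $\iota=m$ and $\tilde\iota=\tilde m$. Using (13) and summing by parts,
$$
\Omega+\mathbb Em_1\,\mathbb E\tilde m_1=\frac1n\sum_{k=1}^n\Phi_k+O(\delta)=\Phi_n-\sum_{k=0}^{n-1}\frac kn(\Phi_{k+1}-\Phi_k)+O(\delta).\tag{15}
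$$

Let $\Delta_k=C_{k+1}-C_k$. The last assertion of Lemma 8 gives $\Delta_k\prec\delta^2$, so $\Delta_k=O_F(\delta)$. Apply Lemma 8 and (8) with $U=x^\top w$, $\tilde U_k=x^\top\tilde w$, $f=e$ and $\tilde f=\tilde e$. With the Frobenius inner product, this gives
$$
\Phi_{k+1}-\Phi_k=n^{-1}\langle M_k,\Delta_k\rangle+O(\epsilon_k).
$$
By (14), the last sum in (15) equals $n^{-1}\sum_k\langle HC_k\tilde H,\Delta_k\rangle+O(\delta)$.

The form $(N,N')\mapsto\langle HN\tilde H,N'\rangle$ is symmetric, and $C_0=0$. Hence the sum telescopes:
$$
\sum_k\langle HC_k\tilde H,\Delta_k\rangle=\tfrac12\langle HC_n\tilde H,C_n\rangle-\tfrac12\sum_k\langle H\Delta_k\tilde H,\Delta_k\rangle=\tfrac12\langle M_n,C_n\rangle+O(\sqrt n).
$$
The last step uses (14) and $C_n=O_F(\sqrt n)$.

Finally, $C_n=C$. By (13), $\Phi_n=\mathbb E[m_1\tilde m_1]+O(\delta)$ and $n^{-1}\langle M_n,C\rangle=\mathbb E[\psi_1\tilde\psi_1x_1^\top Cx_1]+O(\delta)$. Substituting into (15) proves the theorem. ∎

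### A.2 Proof of Theorem 2

Both fits now use the same sample, with tilts $su$ and $\tilde su$. Let $\mathcal E$ be the event that $R\succeq-I/(2K_2^2)$ for all $(s,\tilde s)\in[-1,1]^2$. Since $0\preceq A\preceq K_2^2I$, on $\mathcal E$ the inverse
$$
(I+AR)^{-1}=I-A^{1/2}(I+A^{1/2}RA^{1/2})^{-1}A^{1/2}R
$$
exists and has norm at most $1+2K_2^2\|R\|$. For the proof, set $b=0$ off $\mathcal E$.

**Lemma 9.** *We have $R\prec1$, the event $\mathcal E$ is overwhelming, and $b$ is regular.*

Thus $\hat C=GB\tilde G$, with $B=B_{b/(\nu\tilde\nu)}$, is a word. Let $B_j$ omit the $j$th summand of $B$, and put $\hat C_j=G_jB_j\tilde G_j$. Then $\hat C_j-\hat C^\circ\prec\delta$. By (6), $c_j=x_j^\top\hat C_jx_j$ and
$$
x_j^\top\hat C=\nu_jx_j^\top\hat C_j+(b_jq_j-\nu_j\tilde a_jc_j)\,x_j^\top\tilde G_j .
$$
Insert this into $G^{-1}\hat C=B\tilde G=\sum_j(b_j/\nu_j)x_jx_j^\top\tilde G_j$. Since $\nu_j^{-1}-h_jq_j=1$, we obtain the exact identity
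$$
\Lambda\hat C+\sum_ja_jx_jx_j^\top\hat C_j=\sum_j(b_j+a_j\tilde a_jc_j)\,x_jx_j^\top\tilde G_j .
$$

On $\mathcal E$, the coefficient on the right is $\pi_j$. Taking expectations and using (11) and (13) gives
$$
H\,\mathbb E\hat C=M_n\mathbb E\tilde G+O_F(1).
$$
By (14), $C$ satisfies the same equation. Since $H^{-1}\prec1$, we have $\mathbb E\hat C-C=O_F(1)$. With (10), this yields
$$
c_j=x_j^\top Cx_j+O(\delta).
$$
The vectors $m$, $\tilde m$, $m\tilde m$ and $(\pi_jx_j^\top Cx_j)_j$ are regular. Lemma 6(c) and Theorem 1 therefore give $\hat\Omega-\Omega\prec\delta$, uniformly in $(s,\tilde s)$.

It remains to differentiate. Lemma 7(b) and Schur's inequality $\|N\circ N'\|\le\|N\|\|N'\|$ show that all derivatives of $A$ and $R$ are $\prec1$. The event $\mathcal E$ does not depend on $(s,\tilde s)$, so all derivatives of $\hat\Omega$ are $\prec1$. Those of $\Omega$ are $\prec n$. Lemma 7(a) and (2) give $\hat V-V\prec\delta$. Markov's inequality completes the proof, since the estimator was modified only off $\mathcal E$. ∎

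### A.3 Proofs of the Propositions

**Proof of Proposition 3.** Let $X\sim N(0,I)$ and, independently, $Y\sim N(0,\tau)$, with $\tau\in\{1,1+\delta\}$. Put $\hat\Sigma=\mathbf X^\top\mathbf X$. Then $V=\tau v_0$, where
$$
v_0=\mathbb E\big[u^\top\hat\Sigma(I+\hat\Sigma)^{-2}u\big]\ge\mathbb E\big[u^\top\hat\Sigma u/(1+\|\hat\Sigma\|)^2\big]\ge2c_K .
$$
The Kullback–Leibler divergence between the two sample laws is $\frac n2(\delta-\log(1+\delta))\le\frac14$. Their total variation distance is thus below $1/2$, and Le Cam's two-point bound applies. ∎

**Proof of Proposition 4.** Let $Z=u^\top(w-\mathbb Ew)/\sqrt V$ at zero tilt. Equation (9) with $k=n$ gives $\mathbb E[Zf(Z)-f'(Z)]\prec\delta$, uniformly over functions with $|f'|\le1$ and $|f''|\le2$. By Stein's lemma, the supremum over this class bounds the Wasserstein distance. The second claim follows from Theorem 2 and Slutsky's lemma. ∎

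## B Proofs of Lemmas

**Proof of Lemma 5.** By (A3), $L$ and $L^\circ$ are $\lambda$-strongly convex for a random $\lambda$ with $1/\lambda\prec1$. This bounds $G$, $G_j$ and $G^\circ$, and then $\nu_j^{-1}$ by (6). It also gives $\|w^\circ\|\le\|\nabla L^\circ(0)\|/\lambda\prec\sqrt n$, so $x_j^\top w^\circ\prec1$.

Since $\nabla L^\circ(w)=\psi_jx_j$, convexity gives $\psi_j(t_j-x_j^\top w^\circ)\ge0$. Monotonicity of $\ell'$ then gives $|\psi_j|\le|\ell'(y_j,x_j^\top w^\circ)|\prec1$.

Put $g=G^\circ x_j$. For $k\ne j$, independence gives $x_k^\top g\prec\delta$. By Taylor's theorem,
$$
\nabla L^\circ(w^\circ+\psi_jg)=\psi_jx_j+\mathbf X^\top\xi,\qquad\|\xi\|_\infty\prec\delta^2 .
$$
Strong convexity yields $w-w^\circ-\psi_jg\prec\delta$. Hence $t_k-t_k^\circ\prec\delta$ for $k\neq j$, and so $G_j-G^\circ\prec\delta$. The claims about $t_j$ follow. A further Taylor expansion gives
$$
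L^\circ(w)-L^\circ(w^\circ)=\tfrac12(w-w^\circ)^\top(G^\circ)^{-1}(w-w^\circ)+O(n\delta^3)=\tfrac12q_j\psi_j^2+O(\delta).
$$
Adding $\ell(y_j,t_j)$ gives the expansion of $F$. ∎

**Proof of Lemma 6.** Call an expression of the form (7) an *increment*. Its inner product with any vector that is $\prec1$ and independent of $z_j$ is $\prec\delta$. In particular, its entries are $\prec\delta$. It remains an increment after multiplication by a matrix that is $\prec1$ and independent of $z_j$.

(a) Lemma 5 shows that $t$ is regular. The other claims follow by first-order Taylor expansion around the deleted quantities. The remainders have entries $\prec\delta^2$, and hence norm $\prec\delta$.

(b) Write $x=x_j$. Let $E$ stand for any matrix $\sum_{k\ne j}(\phi_k-\phi_k^\circ)x_kx_k^\top$ with $\phi$ regular, so that $E\prec\delta$. Then
$$
B_\phi=B_\phi^\circ+\phi_jxx^\top+E,\qquad G_j=G^\circ-G^\circ EG^\circ+O(\delta^2).
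$$
Together with (6), this expresses $W-W^\circ$, up to $O(\delta^2)$, as a bounded sum of products of two types.

- **Type I:** $\pm W_1EW_2$, with $W_1,W_2\prec1$ independent of $z_j$.
- **Type II:** a scalar $\prec1$ times a product of deleted factors, at least one factor $xx^\top$, and at most one factor $E$.

Let $\Pi$ be any product of such factors, and let $v\prec1$ be independent of $z_j$. Then
$$
x^\top\Pi v\prec\delta.\tag{16}
$$
If $\Pi$ contains $E$, this follows from operator norms. Otherwise the final inner product pairs $x$ with a vector independent of it.

It follows that $(W-W^\circ)v\prec\delta$ and $x_j^\top Wv\prec\delta$. As $j$ is arbitrary, the entries of $\mathbf XWv$ and $\mathbf XW^\circ v$ are $\prec\delta$. The diagonal entries of $\mathbf XW\mathbf X^\top$ are $\prec1$ by operator norms. We next verify (7), with row $j$ of $\mathbf X$ omitted.

Consider $\sqrt n\,\mathbf XWv$. A type I term contributes
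$$
\pm\mathbf XW_1\mathbf X^\top\operatorname{diag}(\sqrt n\,\mathbf XW_2v)\,(\phi-\phi^\circ),
$$
which is an increment. Split a type II term at its first $xx^\top$, as $(\mathbf X\Pi_1x)(\sqrt n\,x^\top\Pi_2v)$. The second factor is a scalar $\prec1$ by (16). The first is $O(\delta)$ if $\Pi_1$ contains $E$, and otherwise has the form $Nx$ required by (7).

Consider the diagonal of $\mathbf XW\mathbf X^\top$. A type I term contributes
$$
\pm\big[(\mathbf XW_1\mathbf X^\top)\circ(\mathbf XW_2^\top\mathbf X^\top)\big](\phi-\phi^\circ),
$$
which is an increment by Schur's inequality. A type II term has entries $(x_k^\top\Pi_1x)(x^\top\Pi_2x_k)\prec\delta^2$ by (16), so it is $O(\delta)$. In both calculations, the $O(\delta^2)$ matrix remainder contributes $O(\delta)$.

(c) In $v^\top(W-W^\circ)v'$, type II terms are $\prec\delta^2$ by (16). A type I term pairs an increment with $(\mathbf XW_1^\top v)(\mathbf XW_2v')$. This vector has norm $\prec\delta$ and is independent of $z_j$, so the term is also $\prec\delta^2$. Similarly, deleting $j$ changes $n^{-1}\sum_k\phi_k$ by $O(\delta^2)$. Now apply (5). ∎

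**Proof of Lemma 7.** (a) Approximate a first partial derivative by a $k$-point one-sided finite difference, with step $n^{-\varepsilon}$, that is exact for polynomials of degree below $k$. The finite difference is $\prec n^\varepsilon\delta$. By Taylor's integral remainder, its error is $\prec n^{1-(k-1)\varepsilon}$. For each $\varepsilon$, choose $k$ large. This proves the claim for first derivatives, and induction gives the rest.

(b) We have $\partial_sw=\sqrt n\,Gv$ and $\partial_sG=-GB_{\partial_sh}G$. By induction, $\partial_s^iw=\sqrt n\,W_iv$, where $W_i$ is a sum of words. Their weights are products of derivatives of $\ell$ and lower-order derivatives of $t$. Lemma 6(b) makes $\partial_s^it$ regular, which closes the induction.

The other derivative bounds follow from Lemma 6, the chain rule and $\partial_sF=-\sqrt n\,v^\top w$. For the last claim, apply (a) to $F-F^\circ-m_j$. ∎

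**Proof of Lemma 8.** We use the swapping argument of Chatterjee (2008). The sample $S_{k+1}$ is obtained from $S_k$ by replacing $j'=n+k+1$ with $j=k+1$. Exchanging $z_j$ and $z_{j'}$ fixes $U^\circ$ and negates $\tilde f(\tilde U_{k+1})-\tilde f(\tilde U_k)$. We may therefore replace $f(U)$ by $f(U)-f(U^\circ)$. Both factors are then $\prec\delta$, which proves the last assertion.

Compare $\tilde U_{k+1}$ and $\tilde U_k$ with the statistic computed on $S_k\cap S_{k+1}$. By Taylor expansion, the expectation equals
$$
\delta^2\,\mathbb E^z\big[f'(U)\tilde f'(\tilde U_{k+1})\,\iota_j\tilde\iota_j\big]-\delta^2\,\mathbb E^z\big[f'(U)\tilde f'(\tilde U_k)\,\iota_j\tilde\iota_{j'}\big]+O(\delta^3).
$$
Here $\tilde\iota$ is computed on $S_{k+1}$ in the first term and on $S_k$ in the second.

By exchangeability, we may average $\iota_j\tilde\iota_j$ in the first term over the $k+1$ shared indices. In the second, we may separately average $\iota_j$ over $S\setminus S_k$ and $\tilde\iota_{j'}$ over $S_k\setminus S$. Each of these sets has $n-k$ elements.

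By Lemma 6(c), the average of a regular vector over $i$ fixed indices is within $O(\delta n/i)$ of its mean. Replacing the averages by their conditional means therefore costs $O(\epsilon_k)$. Replacing $\tilde U_{k+1}$ by $\tilde U_k$ then costs $O(\delta^3)$. ∎

**Proof of Lemma 9.** For a vector $v$, let $f_v$ have entries $(x_k^\top Gv)(x_k^\top\tilde Gv)/(\nu_k\tilde\nu_k)$. If $v$ is a deterministic unit vector, then $nf_v$ is regular.

For $k\ne j$ we have $P_{jk}=x_k^\top G_jx_j/\nu_k$. Row $j$ of $P$ is therefore $(x_k^\top G^\circ x_j/\nu_k^\circ)_k+O(\delta)$, and its entries are $\prec\delta$. By (6) and Lemma 5, $G-G^\circ=O_F(1)$. Since $\nu$ is regular, $P-P^\circ=O_F(1)$ on the remaining indices. Consequently,
$$
R_{jk}\prec\delta^2,\qquad R\prec1,\qquad R_{j\cdot}=f^\circ_{x_j}+O(\delta^2),\qquad R-R^\circ\prec\delta.\tag{17}
$$
Moreover, Lemma 6 shows that $R$ preserves regularity, because
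$$
(R\phi)_k=\frac{x_k^\top GB_{\phi/(\nu\tilde\nu)}\tilde Gx_k-q_k\tilde q_k\phi_k}{\nu_k\tilde\nu_k}.\tag{18}
$$

*The event $\mathcal E$.* We show that $R^3$ is nearly positive semidefinite. Fix $k\ne l$. By (17) and the regularity of $nf_v$,
$$
(R^3)_{kl}=f_{x_k}^\top Rf_{x_l}+O(\delta^3),
$$
where the right side is computed with $k$ and $l$ deleted. Condition on $v=x_k$ and $v'=x_l$, and call two of the remaining indices 1 and 2. Lemma 6(c), (18) and exchangeability give
$$
f_v^\top Rf_{v'}=(n-2)(n-3)\,\mathbb E[f_{v,1}R_{12}f_{v',2}]+O(\delta^3).
$$

Let $T$ be the sample with $1,2,k,l$ deleted, and let $G_T,\tilde G_T$ be the inverse Hessians fitted on it. We change each of the three factors by $O(\delta^3)$.

- By regularity, we may compute $f_{v,1}$ on $T\cup\{1\}$ and $f_{v',2}$ on $T\cup\{2\}$.
- By the row estimate in (17) and exchangeability, $R_{12}$ is within $O(\delta^3)$ in $L^2$ of $f_{x_2,1}$ computed on $T\cup\{1\}$. By (6), Lemma 5 and the independence of $x_2$, the latter is $(x_1^\top G_Tx_2)(x_1^\top\tilde G_Tx_2)+O(\delta^3)$.

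Each factor is $\prec\delta^2$, so Hölder's inequality bounds the total change by $O(n^2\delta^7)=O(\delta^3)$. Given $T$, observations 1 and 2 are i.i.d. Hence $(R^3)_{kl}=\mathcal K(x_k,x_l)+O(\delta^3)$, where
$$
\mathcal K(v,v')=(n-2)(n-3)\,\mathbb E\langle Z_v,Z_{v'}\rangle,\qquad Z_v=\mathbb E\big[f_{v,1}\,G_T^{1/2}x_1\otimes\tilde G_T^{1/2}x_1\,\big|\,T\big].
$$

The kernel $\mathcal K$ is deterministic and positive semidefinite. Both $\mathcal K(x_k,x_k)$ and $(R^3)_{kk}$ are $\prec\delta^2$. Thus $R^3$ is within $O(\delta)$ of a positive semidefinite matrix, and the negative part of $R$ is $\prec\delta^{1/3}$.

By Lemma 7(b) and Schur's inequality, all derivatives of $R$ in $(s,\tilde s)$ are $\prec1$. By Sobolev's inequality, so is its Lipschitz constant. A union bound over a polynomial grid shows that $\mathcal E$ is overwhelming.

*Regularity of $b$.* We have $b\prec\sqrt n$, and the rows of $R$ have norm $\prec\delta$. The equation $b=\pi-ARb$ therefore gives $\|b\|_\infty\prec1$.

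Delete $j$ and subtract the two systems on the remaining indices. Column $j$ of $R$ contributes $O(\delta)$, so
$$
(I+A^\circ R^\circ)(b-b^\circ)=(\pi-\pi^\circ)-(AR-A^\circ R^\circ)b^\circ-(AR-A^\circ R^\circ)(b-b^\circ)+O(\delta).
$$
By (17), the right side is $\prec1$, and so $b-b^\circ\prec1$. The third term is therefore $O(\delta)$.

The first term is an increment, and so is the second. Indeed, the verification of (7) for diagonals in Lemma 6(b) uses only the one index $j$. It thus applies to (18) with $\phi=b^\circ$, extended by zero at $j$, which has zero increment under that deletion.

Multiplying by $(I+A^\circ R^\circ)^{-1}\mathbf 1_{\mathcal E^\circ}$, which is $\prec1$ and independent of $z_j$, proves (7) for $b$. ∎
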